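# Online Portfolio Selection with ML Predictions: The Exact Frontier and the Greatest Wealth Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor allocates capital among $m$ assets and receives an untrusted ranking of their returns before each period. The RAM portfolio of Zhang, Zhao and Zomaya earns a $1/m$ fraction of the hindsight-optimal wealth under perfect rankings and never falls below the geometric mean of the asset prices. They asked whether this trade-off is optimal. We determine the entire frontier and introduce the *Capped Arithmetic Mean portfolio (CAM)*, which has the pointwise greatest wealth floor at each point of it. For $m\ge3$, CAM keeps both constants of RAM and raises its floor by a factor that can be exponential in the horizon. We also characterize all guarantees that depend on the pattern of forecast errors. Finally, if returns within a period differ by a factor of at most $L$, the best fraction compatible with the geometric mean improves from $1/m$ to $\Theta(m^{-\ln L/\ln(1+L)})$.

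## 1 Introduction

A forecast of tomorrow's best asset pays only if capital is placed on it, and that capital is lost if the forecast is wrong enough. Because wealth compounds, a strategy that hedges by a fixed proportion in every period falls exponentially behind a correct forecaster. This paper determines how much protection remains available to a strategy that must stay within a constant factor of one.

**Literature review.** Cover's universal portfolio [2] tracks the best constant-rebalanced portfolio and dominates the geometric mean of the prices, known as the value line index. Cover and Ordentlich [3] added side information. Ordentlich and Cover [4] found the exact cost of universality by reducing to horse races, in which one asset survives each period. Garivaltis [5] extended this method to benchmarks that are convex and homogeneous in each return vector. The value line is concave and vanishes on horse races, so that theory does not cover it.

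A second tradition protects wealth directly. Constant proportion portfolio insurance invests a multiple of the surplus above a floor [6, 7]. In the lying oracle game, a gambler bets on tips of which a bounded number are false [8, 9].

Algorithms with predictions [10] are judged by their consistency under correct advice and their robustness under arbitrary advice. Exact trade-offs are known for online conversion [11], and Elenter et al. [12] proposed prescribing a whole profile of error-dependent guarantees. For portfolios, the closest work is that of Zhang, Zhao and Zomaya [1], who introduced the Rebalanced Arithmetic Mean (RAM). More recently, MohammadpourAzari et al. [13] proved tracking and collateral bounds for three prediction-driven actions under bounded rewards, without a comparison to hindsight-optimal wealth. To our knowledge, [1, Theorem 2.1] is the best previous guarantee in the model below.

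That theorem leaves three gaps. (i) It gives one pair of constants, and its authors leave the optimal trade-off open. (ii) Its floor reflects only a $1/m$ share of the growth rate of an outstanding asset. (iii) Its comparison with the optimum does not survive one wrong forecast. We therefore ask:

*What are the strongest guarantees that an investor can obtain from untrusted rankings?*

**Problem statement.** There are $m\ge2$ assets, and the initial wealth is $S_0=1$. In period $i$ the investor sees a permutation $\sigma(i)$ of $[m]$ and chooses a portfolio $\mathbf b(i)$ in the simplex $\Delta^{m-1}$. Returns $\mathbf x(i)\in\mathbb R_{>0}^m$ are then revealed, and $S_i=S_{i-1}\,\mathbf b(i)\cdot\mathbf x(i)$. The prices, the value line and the hindsight optimum are

$$X_k(n)=\prod_{i=1}^n x_k(i),\qquad G_n=\Big(\prod_{k=1}^m X_k(n)\Big)^{1/m},\qquad O_n=\prod_{i=1}^n\max_k x_k(i).$$

Write $y_k(i)=x_{\sigma(i)_k}(i)$. A forecast is *perfect* if $y_1(i)\ge\dots\ge y_m(i)$. The asset $\sigma(i)_1$ is the *favorite*, and period $i$ is a *miss* if $y_1(i)<\max_k y_k(i)$. A strategy

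- is *$c$-consistent* if $S_n\ge cO_n$ whenever all forecasts are perfect;
- is *$r$-robust* if $S_n\ge rG_n$ on every instance;
- has *floor* $F:\mathbb R^m_{>0}\to\mathbb R$ if $S_n\ge F(\mathbf X(n))$ on every instance.

These are required for every $n$ unless a horizon is specified. Constant prices show that $r\le1$. In this language, [1, Theorem 2.1] says that RAM is $1/m$-consistent and $1$-robust.

Our impossibility results also apply to the expected wealth of randomized strategies. Indeed, the expected amounts invested define a deterministic strategy whose wealth is that expectation.

**Our contribution.** For $c\in[1/m,1)$ put

$$a=\frac{1-c}{m-1},\qquad \rho(c)=m\,(c\,a^{m-1})^{1/m}.$$

Then $a\le c$, and $\rho$ decreases strictly from $1$ toward $0$. For $r\in(0,1]$, let $c_r$ solve $\rho(c_r)=r$. With prices sorted as $X_{(1)}\ge\dots\ge X_{(m)}$, define

$$F_c(\mathbf X)=\lambda+\sum_{k=1}^{m-1}\min\{aX_{(k)},\lambda\},\qquad \lambda=\max_{0\le p\le m-1}\Big(cX_{(m)}\prod_{k=1}^{p}aX_{(k)}\Big)^{1/(p+1)}.\tag{1}$$

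We prove three results.

1. **The frontier and the greatest floor (Theorem 2.1).** The best robustness at consistency $c$ is $\rho(c)$. CAM attains both with floor $F_c$, and no strategy with these constants has a larger floor at any price vector. At RAM's constants and final prices $(T,1,\dots,1)$ with $T\ge1$, the guarantee rises from $T^{1/m}$ to $(2\sqrt T+m-2)/m$.
2. **Wrong forecasts (Theorem 2.3).** We characterize the error profiles compatible with $r$-robustness. In particular, we find the exact fraction of $O_n$ that can be guaranteed under at most $q$ misses.
3. **Bounded markets (Theorem 2.5).** If returns within a period differ by a factor of at most $L$, an explicit greedy strategy has optimal consistency. Its consistency is within absolute constant factors of $c_r^{\ln L/\ln(1+L)}$.

The first two results make no assumption beyond positive returns.

## 2 Optimal portfolios with predictions

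**Reweighting the accounts.** RAM divides its capital into $m$ equal accounts. In each period it places the $k$-th largest account on the asset of predicted rank $k$. The argument of [1] extends to unequal accounts: start with $(c,a,\dots,a)$ and always place account $k$ on predicted rank $k$. By the arithmetic–geometric mean (AM–GM) inequality,

$$S_n=c\prod_i y_1(i)+a\sum_{k=2}^m\prod_i y_k(i)\ \ge\ \max\Big\{c\prod_i y_1(i),\ \rho(c)G_n\Big\}.\tag{2}$$

We call this the *weighted portfolio*.

**The limit of permuting accounts.** No better analysis can raise RAM's floor. Fix target prices $\mathbf X$ and let asset $k$ return $X_k^{1/m}$ in each of $m$ periods. Choose the forecasts so that each account visits each asset once. Every account ends at $G_m/m$, so RAM ends at exactly $G_m$. To do better, we move money between accounts.

### 2.1 Capped arithmetic mean

Measure prices against the optimum by setting $\mathbf z=\mathbf X/O\in(0,1]^m$. For $j\in[m]$ define

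$$\mathcal D_j(\mathbf z)=\Big\{(d_k)_{k\ne j}:\ 0<d_k\le z_k,\ \ \prod_{k\ne j}d_k=\prod_{k=1}^m z_k\Big\},\qquad R_j(\mathbf z)=\min_{\mathbf d\in\mathcal D_j(\mathbf z)}\sum_{k\ne j}d_k .$$

A vector in $\mathcal D_j(\mathbf z)$ describes a reserve, in units of $aO$, held outside asset $j$. Since $z_j\le1$, continuity gives a level $\tau\in(0,1]$ for which $d_k=\min\{z_k,\tau\}$ has the required product. By Lemma A.1, this vector attains the minimum. Sorting finds it in $O(m\log m)$ operations, the same cost per period as RAM.

**Algorithm 1** CAM: capped arithmetic mean with parameter $c$

Start with $S=O=1$ and $\mathbf X=(1,\dots,1)$. In each period, up to and including the first miss:

1. Receive the favorite $j$. Set $\mathbf z=\mathbf X/O$ and choose $s\in\arg\max_k z_k$.
2. Compute the minimizer $\mathbf d\in\mathcal D_s(\mathbf z)$.
3. Set $e_k=d_k$ for $k\notin\{j,s\}$. If $j\ne s$, set $e_s=d_j$.
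4. Invest $aOe_k$ in each asset $k\ne j$ and all remaining wealth in $j$.
5. Observe the returns and update $S$, $O$ and $\mathbf X$.

After the first miss, keep the current shares.

**The reason CAM works.** The product constraint protects the value line. The caps $d_k\le z_k$ mean that no asset other than the favorite is bought beyond $a$ shares, so the protection cannot be concentrated in assets that have already collapsed. The difficulty is to afford such a reserve whichever asset is named next. CAM does this by computing the reserve that excludes the dearest asset and then moving one account. An exchange argument shows that this reserve finances every possible successor.

**Theorem 2.1.** *Let $m\ge2$ and $c\in[1/m,1)$.*

1. *For arbitrary predictions (worst-case guarantee):*
$$S_n^{\rm CAM}\ge F_c(\mathbf X(n))\ge\rho(c)\,G_n .$$
2. *If there is no miss (best-case guarantee):*
$$S_n^{\rm CAM}\ge c\,O_n .$$
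3. *Optimality of the constants: every $c$-consistent, $r$-robust strategy has $r\le\rho(c)$.*
4. *Optimality of the floor: for every $c$-consistent, $\rho(c)$-robust strategy and every $\mathbf X\in\mathbb R^m_{>0}$, some $m$-period instance ends at prices $\mathbf X$ with $S_m=F_c(\mathbf X)$.*

*Proof.* We use the following description of the floor, proved in Lemma A.2:

$$F_c(\mathbf X)=\min_{\mathbf h\in H_c}\mathbf h\cdot\mathbf X,\qquad H_c=\Big\{\mathbf h\in\mathbb R^m_{>0}:\ \prod_k h_k=ca^{m-1},\ \ h_k>a\text{ for at most one }k\Big\}.\tag{3}$$

*Claim 2.* We show that, as long as no miss has occurred,

$$S\ge O\,\big(c+aR_\ell(\mathbf z)\big)\qquad\text{for every }\ell\in[m].\tag{4}$$

Initially $R_\ell=m-1$, and (4) is an equality. Suppose it holds before some period. Since $d_j\le z_j\le z_s$ when $j\ne s$, the vector $\mathbf e$ lies in $\mathcal D_j(\mathbf z)$. Its sum is $R_s(\mathbf z)$. Hence step 4 is feasible and invests at least $cO$ in the favorite.

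Suppose the period is not a miss, and use primes for updated quantities. Put $u_k=x_k/x_j\le1$ and $e'_k=e_ku_k$. Then $O'=Ox_j$ and $z'_k=z_ku_k$. In particular $z'_j=z_j$, and

$$\mathbf e'\in\mathcal D_j(\mathbf z'),\qquad S'\ge O'\Big(c+a\sum_{k\ne j}e'_k\Big).$$

This gives (4) for $\ell=j$. For $\ell\ne j$, it suffices to find $\mathbf f\in\mathcal D_\ell(\mathbf z')$ whose sum is at most that of $\mathbf e'$.

If $e'_\ell\le z_j$, take $f_j=e'_\ell$ and $f_k=e'_k$ for $k\notin\{j,\ell\}$.

Suppose instead that $e'_\ell>z_j$. Then $j\ne s$, because $e'_\ell\le z_\ell\le z_s$. Also $\ell\ne s$, because $e'_s\le d_j\le z_j$. Take

$$f_j=d_j,\qquad f_s=e'_\ell u_s,\qquad f_k=e'_k\quad(k\notin\{j,s,\ell\}).$$

The product is unchanged, since $f_jf_s=e'_se'_\ell$. The caps hold, since $f_j\le z'_j$ and $f_s\le z_\ell u_s\le z'_s$. Finally,

$$(e'_s+e'_\ell)-(f_j+f_s)=(1-u_s)(e'_\ell-d_j)\ge0 .$$

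This proves (4), and with it claim 2.

*Claim 1.* In each period up to and including the first miss, put $t_k=e_k/z_k\le1$ for $k\ne j$. Then $T:=\prod_{k\ne j}t_k=z_j$, and the numbers of shares held satisfy

$$h_k=at_k\quad(k\ne j),\qquad h_j\ge c/T.\tag{5}$$

So $\mathbf h$ dominates a member of $H_c$ coordinatewise. This stays true after the first miss, since the shares no longer change. By (3), $S_n=\mathbf h\cdot\mathbf X(n)\ge F_c(\mathbf X(n))$. Applying AM–GM in (3) gives $F_c(\mathbf X(n))\ge\rho(c)G_n$.

*Claim 3.* Consider a $c$-consistent, $r$-robust strategy, with $r>0$, after a history of perfect forecasts. Let $j$ be the next favorite and $w_k$ the amount invested in asset $k$. Then

$$w_j\ge cO,\qquad \prod_k w_k\ge(rG/m)^m.\tag{6}$$

For the first inequality, let $j$ return $1$ and every other asset return $\varepsilon\downarrow0$. For the second, use the returns $x_k=1/(w_k+\varepsilon)$. The new wealth is at most $m$, so robustness gives $m\ge rG\prod_k(w_k+\varepsilon)^{-1/m}$.

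Next, for $0<\theta\le c$,

$$\sum_k w_k=c+(m-1)\theta\ \text{ and }\ w_j\ge c\quad\Longrightarrow\quad\prod_k w_k\le c\,\theta^{m-1},\tag{7}$$

with equality only if $w_j=c$ and all other $w_k$ equal $\theta$. To see this, let $S$ be the sum. AM–GM bounds the product by $w_j\big((S-w_j)/(m-1)\big)^{m-1}$. This expression is strictly decreasing for $w_j\in[S/m,S]$, and $c\ge S/m$.

In the first period, (6) and (7) with $\theta=a$ give $r\le\rho(c)$.

*Claim 4.* Let $r=\rho(c)$. Consider periods in which the favorite returns $1$ and all other assets have a common return $t\le1$. The favorite and $t$ may vary between periods. All these forecasts are perfect. If $T$ is the product of the values $t$ used so far, then $O=1$ and $G^m=T^{m-1}$.

We claim that the wealth is $c+(m-1)aT$, and that the next allocation must put $c$ on the favorite and $aT$ on each other asset. The wealth formula holds initially. Whenever it holds, (6) gives $w_j\ge c$ and $\prod_kw_k\ge c(aT)^{m-1}$. The equality case of (7) then forces the stated allocation, which preserves the wealth formula.

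Now choose a minimizer $\mathbf h$ in (3) for the target $\mathbf X$. For some $j$ it has the form $h_k=at_k$ with $t_k\le1$ for $k\ne j$, and $h_j=c/T$ with $T=\prod_{k\ne j}t_k$. For each $k\ne j$, play one period as above with favorite $k$ and $t=t_k$. Asset $k\ne j$ then has price $T/t_k$, and asset $j$ has price $T$.

In period $m$, name $j$ as the favorite. The forced allocation consists of exactly the shares $\mathbf h$. Choose the returns that move the prices to $\mathbf X$. The final wealth is $\mathbf h\cdot\mathbf X=F_c(\mathbf X)$. ∎

Theorem 2.1 answers the question of [1]. RAM's pair of constants is Pareto-optimal, but its floor is optimal only for $m=2$. Indeed, by Lemma A.2, $F_{1/m}$ strictly exceeds the value line exactly when at least two assets finish below that line. Knowing a horizon $n\ge m$ does not evade claims 3 and 4, because instances can be padded with unit returns.

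CAM ignores the forecasts after a miss. An investor who wants continued exposure can split the capital equally between CAM and the weighted portfolio. The result is still $c$-consistent and $\rho(c)$-robust, and on every instance it earns at least $\frac12F_c(\mathbf X(n))+\frac c2\prod_i y_1(i)$.

By claim 4, any floor that exceeds $F_c$ somewhere must be paid for in the constants. For a floor proportional to the best stock, CAM gives the exact price. The proof is in Appendix A.

**Corollary 2.2.** *Let $r\in(0,1]$ and $\kappa\in[0,1/m]$. Among strategies that always satisfy $S_n\ge\max\{rG_n,\ \kappa\max_kX_k(n)\}$, the largest consistency is $\min\{c_r-\kappa,\ 1-m\kappa\}$.*

### 2.2 Guarantees under wrong forecasts

Fix a horizon $n\ge1$. Let $\gamma_i$ be the smallest predicted rank of a best asset in period $i$, so that a miss means $\gamma_i\ne1$. An *error profile* is any function $\phi:[m]^n\to[0,\infty)$. It requests wealth $\phi(\gamma)O_n$ when the pattern is $\gamma$. For a prefix $\omega$, let $\Phi(\omega)$ be the sum of $\phi$ over all patterns that extend $\omega$.

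Without a robustness requirement, the horse-race method of [4, 5] shows that a profile is attainable exactly when its total mass is at most one. We show that protecting the value line at all $n$ periods adds a constraint on the first allocation alone.

**Theorem 2.3.** *Let $r\in(0,1]$. Some strategy satisfies $S_n\ge\max\{rG_n,\ \phi(\gamma)O_n\}$ on every $n$-period instance if and only if some $\mathbf b\in\Delta^{m-1}$ satisfies*

$$b_k\ge\Phi(k)\quad(k\in[m]),\qquad \prod_kb_k\ge(r/m)^m.\tag{8}$$

*Proof.* For sufficiency, index the invested amounts $w_k$ by predicted rank. After a history with pattern $\omega$, we maintain

$$w_k\ge\Phi(\omega k)\,O\quad(k\in[m]),\qquad\prod_kw_k\ge(rG/m)^m.$$

Start with $\mathbf w=\mathbf b$. After one more period the amounts are $v_k=w_ky_k$. Let $g$ be the new symbol of the pattern. Then

$$v_g\ge\Phi(\omega g)\,O',\qquad\prod_kv_k\ge(rG'/m)^m.$$

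If this was the last period, these inequalities and AM–GM give the result.

Otherwise set $\mu_k=\Phi(\omega gk)/\Phi(\omega g)$, or $\mu_k=1/m$ if the denominator is zero. Let $\bar v$ be the average of the $v_k$ with $k\ne g$, and invest

$$w'_k=\mu_kv_g+(1-\mu_k)\bar v .$$

Since $\sum_k\mu_k=1$, these amounts sum to the current wealth $v_g+(m-1)\bar v$. They satisfy $w'_k\ge\mu_kv_g\ge\Phi(\omega gk)O'$. Two applications of AM–GM give

$$\prod_kw'_k\ge\prod_kv_g^{\mu_k}\bar v^{\,1-\mu_k}=v_g\bar v^{\,m-1}\ge\prod_kv_k,$$

which completes the induction.

For necessity, always forecast the identity ranking, and let $\mathbf b$ be the first allocation. The product condition follows as in (6), after padding with unit returns.

For each pattern $\gamma$, let asset $\gamma_i$ return $1$ in period $i$ and all others return $\varepsilon<1$. Then $O_n=1$. The $m$ possible return vectors of a period sum to $1+(m-1)\varepsilon$ times the all-ones vector. Summing the final wealth over all patterns with $\gamma_1=k$ therefore gives

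$$\Phi(k)\le\big(b_k+\varepsilon(1-b_k)\big)\big(1+(m-1)\varepsilon\big)^{n-1}.$$

Let $\varepsilon\downarrow0$. ∎

Write $V(n,q)=\sum_{p=0}^q\binom np(m-1)^p$, with $V(n,-1)=0$.

**Corollary 2.4.** *The largest fraction of $O_n$ that an $r$-robust strategy can guarantee on $n$-period instances with at most $q$ misses is*

$$\min\Big\{\frac{c_r}{V(n-1,q)},\ \frac1{V(n,q)}\Big\}.$$

*For $r=1$ this equals $1/\big(mV(n-1,q)\big)$.*

*Proof.* For a requested fraction $\theta$, we have $\Phi(1)=\theta V(n-1,q)$ and $\Phi(k)=\theta V(n-1,q-1)\le\Phi(1)$ for $k>1$. These sum to $\theta V(n,q)$. Condition (8) forces $\Phi(1)\le c_r$ and $\theta V(n,q)\le1$. Conversely, if both hold, take $b_1=\max\{1/m,\Phi(1)\}$ and make the other coordinates equal. The last statement follows from $V(n,q)\le mV(n-1,q)$. ∎

The case $q=0$, $r=1$ recovers the constants of [1]. RAM itself guarantees no positive fraction for $q=1$ and $n\ge2$: with the returns used in the necessity proof, a correct forecast followed by a miss leaves it with wealth $O(\varepsilon)$.

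### 2.3 Bounded markets

Call a market *$L$-bounded* if $\max_kx_k(i)\le L\min_kx_k(i)$ in every period, where $L>1$ is known. In such a market, a surplus over the value line can support a position larger than itself. This is the idea behind portfolio insurance [6, 7].

Let $\bar y(i)$ be the average return of the assets other than the favorite, and put

$$u_i=\frac{y_1(i)}{\bar y(i)}\in[1/L,L],\qquad Q_n=\prod_{i\le n}\bar y(i),\qquad Z_n=\prod_{i\le n}u_i,\qquad W_n=\frac{S_n}{Q_n},\qquad f_n=rZ_n^{1/m}.$$

The *greedy strategy* invests $Q\,D(W,f)$ in the favorite and spreads the rest evenly over the other assets, where

$$D(W,f)=\min\Big\{W,\ \inf_{1/L\le u<1}\frac{W-fu^{1/m}}{1-u}\Big\}.$$

Its normalized wealth evolves as $W'=W+D(W,f)(u-1)$.

**Theorem 2.5.** *Let $r\in(0,1]$ and $\beta=\ln L/\ln(1+L)$. On $L$-bounded markets, the greedy strategy is $r$-robust and has the largest consistency $C$ of any $r$-robust strategy. Moreover,*

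$$\tfrac14\,c_r^{\beta}\le C\le3\,c_r^{\beta},\qquad C\ge B:=\beta^\beta(1-\beta)^{1-\beta}\,(r/L)^{1-\beta}\,c_r^{\beta}.\tag{9}$$

*Proof.* Suppose $W\ge f$, as is true initially. The inequality $u^{1/m}\le1+(u-1)/m$ gives

$$D(W,f)\ge\min\Big\{W,\ \frac fm+\frac{L}{L-1}(W-f)\Big\}\ge\frac fm.\tag{10}$$

In particular, the allocation is feasible. We have $W'\ge fu^{1/m}$ for $u<1$ by the definition of $D$, and for $u\ge1$ by (10). Thus $W_n\ge f_n$ for all $n$. Since $Q_nf_n\ge rG_n$ by AM–GM, the strategy is $r$-robust.

On an instance without misses, $u_i\ge1$ and $S_n/O_n=W_n/Z_n$. Compare it with the *simple instance* that has returns $(u_i,1,\dots,1)$ and identity forecasts. This instance is $L$-bounded, and its forecasts are perfect. It has $Q=1$, $O=Z$ and $rG=f$, and greedy has the same values $W_i$ on it.

On the simple instance, an $r$-robust rival with wealth $\widetilde W\le W$ invests at most $D(\widetilde W,f)\le D(W,f)$ in asset 1, because the next return could be $(u,1,\dots,1)$ for any $u\in[1/L,1)$. Since each $u_i\ge1$, induction gives $\widetilde W_n\le W_n$. So $W_n/Z_n$ is at least the rival's consistency, which proves optimality.

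Taking the weighted portfolio as the rival also gives

$$W_n\ge1-c_r+c_rZ_n\qquad\text{on instances without misses.}\tag{11}$$

Lemma A.3 derives (9) from these facts. ∎

## 3 Numerical illustration

The figures below evaluate the proved formulas; they are not experiments on market data.

Suppose that $p$ assets finish at price $T\ge1$ and the others at $1$, where $1\le p<m$. At the constants $(c,r)=(1/m,1)$, RAM's greatest floor is $T^{p/m}$, while

$$F_{1/m}=\frac{(p+1)\,T^{p/(p+1)}+m-p-1}{m}.$$

For $p\le m-2$, the ratio is exponential in $n$ whenever $T$ is.

Table 1: Guaranteed wealth under adversarial forecasts, with $m=30$.

| $p$ | $T$ | RAM | CAM (optimal) |
|---|---|---|---|
| 1 | $10^2$ | 1.17 | 1.60 |
| 1 | $10^4$ | 1.36 | 7.60 |
| 3 | $10^4$ | 2.51 | 134.20 |

For $m=500$, RAM guarantees $0.2\%$ of the optimum under perfect forecasts. With the same value line guarantee, the bound $B$ in (9) exceeds $2.5\%$ for $L=1.5$ and $28\%$ for $L=1.1$.

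## 4 Conclusion

The consistency–robustness frontier for ranking forecasts is $r=\rho(c)$, and each of its points admits a greatest wealth floor, attained by CAM. For three or more assets this strictly strengthens the guarantee of [1], with the same constants, assumptions and order of running time. We also determined the attainable error profiles and an optimal strategy for bounded markets.

These results compare guarantees, and CAM need not beat RAM on each individual instance. Transaction costs remain outside the model. A further open problem is to describe the floors that are compatible with a general error profile.

## A Technical appendix

The first lemma is a standard water-filling fact.

**Lemma A.1** (Water filling). *Fix finitely many caps $U_k\in(0,\infty]$ and a level $\tau>0$, and let $d_k=\min\{U_k,\tau\}$. Among positive vectors $\mathbf f\le\mathbf U$ with $\prod_kf_k=\prod_kd_k$, the vector $\mathbf d$ has the smallest sum.*

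*Proof.* We have $f_k-d_k\ge d_k\ln(f_k/d_k)\ge\tau\ln(f_k/d_k)$. The second step holds because either $d_k=\tau$, or $d_k=U_k<\tau$ and the logarithm is nonpositive. The logarithms sum to zero. ∎

**Lemma A.2** (The floor). *Formula (3) holds. For $c=1/m$, the floor $F_c(\mathbf X)$ equals $G=(\prod_kX_k)^{1/m}$ if and only if at most one price is below $G$.*

*Proof.* Sort the prices in nonincreasing order. The set $H_c$ is invariant under permutations, and swapping the largest holding onto the cheapest asset does not increase $\mathbf h\cdot\mathbf X$. We may therefore assume that $h_k\le a$ for $k<m$.

In the variables $v_k=h_kX_k$, we minimize $\sum_kv_k$ subject to $v_k\le aX_k$ for $k<m$ and $\prod_kv_k=cX_m\prod_{k<m}aX_k$. The definition of $\lambda$ in (1) says that

$$1=\max_{0\le p<m}\frac{cX_m}{\lambda}\prod_{k\le p}\frac{aX_k}{\lambda}=\frac{cX_m}{\lambda}\prod_{k<m}\frac{aX_k}{\min\{aX_k,\lambda\}}.$$

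So the vector with $v_m=\lambda$ and $v_k=\min\{aX_k,\lambda\}$ for $k<m$ is feasible. By Lemma A.1 it is optimal, which proves (3).

For $c=1/m$, equality in AM–GM requires $h_k=G/(mX_k)$ for all $k$. This vector belongs to $H_c$ exactly when at most one $X_k$ is below $G$. ∎

**Proof of Corollary 2.2.** Put $c=\min\{c_r,\,1-(m-1)\kappa\}$. Then $c\ge a\ge\kappa$ and $\rho(c)\ge r$. The claimed optimum is $c-\kappa$.

To attain it, hold $\kappa$ shares of every asset. Run Algorithm 1 on the remaining capital with $c-\kappa$ and $a-\kappa$ in place of $c$ and $a$. The proofs of (4) and (5) apply to these nonnegative parameters and give consistency $c-\kappa$. By (5) and weighted AM–GM, the total holdings satisfy

$$h_k=\kappa+(a-\kappa)t_k\ge a\,t_k^{1-\kappa/a}\quad(k\ne j),\qquad h_j\ge\kappa+\frac{c-\kappa}{T}\ge c\,T^{\kappa/c-1}.$$

Their product is at least $ca^{m-1}T^{\kappa/c-\kappa/a}\ge ca^{m-1}$, because $T\le1$ and $c\ge a$. AM–GM now gives robustness $\rho(c)$.

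Conversely, any strategy with the required floor always holds at least $\kappa$ shares of each asset, since all the other prices might fall arbitrarily close to zero. Together with the product bound in (6), this limits its first investment in asset 1 to $c$.

With perfect forecasts, play $(1,\varepsilon,\dots,\varepsilon)$ and then $(\varepsilon,1,\varepsilon,\dots,\varepsilon)$. After the first period the wealth is at most $c+\varepsilon$, and at least $\kappa$ of it must be held in asset 1. Hence $S_2\le c-\kappa+2\varepsilon$, while $O_2=1$. ∎

**Lemma A.3** (Greedy consistency). *The estimates (9) hold.*

*Proof.* Write $c=c_r$ and note that $r=\rho(c)\ge ma\ge1-c$.

*Lower bound.* Consider an instance without misses, so that $Z$ is nondecreasing and $f\ge r$. Put

$$\alpha=1/\beta,\qquad Z_*=(1-\beta)^{-2},\qquad A=c\beta^2(LZ_*)^{1-\alpha}.$$

For every $Z>0$, weighted AM–GM gives

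$$r+AZ^\alpha\ge\Big(\frac r{1-\beta}\Big)^{1-\beta}\Big(\frac A\beta\Big)^{\beta}Z=BZ.\tag{12}$$

We next use a known refinement of AM–GM (see [14]). Applying AM–GM to two copies of $\sqrt{acZ}$ and $m-2$ copies of $a$ gives

$$1-c+cZ-rZ^{1/m}\ge(\sqrt{cZ}-\sqrt a)^2.$$

Since $a\le c$, it follows that for $Z_*\le Z\le LZ_*$,

$$1-c+cZ-rZ^{1/m}\ge c(\sqrt Z-1)^2\ge c\beta^2Z\ge AZ^\alpha.\tag{13}$$

While $Z<Z_*$, inequalities (11), (13) and (12) give $W/Z\ge(1-c+cZ_*)/Z_*\ge B$.

At the first time that $Z\ge Z_*$, we have $Z\le LZ_*$. So (11) and (13) give $W-f\ge AZ^\alpha$. From then on, as long as $W/f\le L-(L-1)/m$, the minimum in (10) is its second term. In that case

$$W'-f'\ge(W-f)\Big(1+\frac{L(u-1)}{L-1}\Big)\ge(W-f)\,u^\alpha .$$

The last step holds because $u^\alpha$ is convex and agrees with the linear factor at $u=1$ and $u=L$. Thus $W-f\ge AZ^\alpha$ persists, and (12) gives $W/Z\ge B$, up to and including the first time in this phase at which $W/f>L-(L-1)/m$.

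Once that strict inequality holds, (10) gives $D=W$. Then $W/Z$ stays constant and $W/f$ does not decrease, so the strict inequality continues to hold. Hence $C\ge B$.

Now $\beta^\beta(1-\beta)^{1-\beta}\ge1/2$, and $L^{\beta-1}=(L/(1+L))^\beta\ge2^{-\beta}$. If $r\ge1/2$, these give $B\ge c^\beta/4$. If $r<1/2$, then $c>1/2$, and (11) gives $C\ge c>c^\beta/4$.

*Upper bound.* Run greedy on the simple instance with every $u_i=L$. We first show that $D(1,r)\le cL/(L-1)$. The number $u_0=a/c\le1$ satisfies $1-ru_0^{1/m}=c(1-u_0)$. There are three cases.

- If $u_0=1$, then $r=1$, and letting $u\uparrow1$ gives $D\le1/m=c$.
- If $1/L\le u_0<1$, taking $u=u_0$ gives $D\le c$.
- If $u_0<1/L$, taking $u=1/L$ gives a numerator of at most $c$, so $D\le cL/(L-1)$.

Therefore $W_1-r\le1+cL-r\le c(1+L)$.

For $i\ge1$ we have $f_iL^{-1/m}\ge r$. Taking $u=1/L$ gives $D\le\frac L{L-1}(W_i-r)$, and so $W_{i+1}-r\le(1+L)(W_i-r)$. Consequently, for every $n\ge1$,

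$$C\le\frac{W_n}{L^n}\le L^{-n}+c\,(1+1/L)^n.$$

Take $n=\lceil\log_{1+L}(1/c)\rceil$. The two terms are at most $c^\beta$ and $(1+1/L)c^\beta$, so $C\le3c^\beta$. ∎
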